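\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Obs}{\operatorname{Obs}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\fM}{\mathfrak M}

\title{Null Controllability and Loss of Derivatives for Parabolic Systems with Delay and Analytic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet heat equation with one delay, a Volterra memory and a moving control. The aim is to annihilate the whole terminal history and finitely many memory functionals. The delay $h(t)$ is analytic with $h'<1$, and the delay operator is an injective operator $\alpha-\beta\Delta$. The memory may also act on $\Delta y$. Its kernels are independent of space, analytic for $t>0$ and at most mildly singular at $0$; every locally integrable completely monotone kernel is allowed. A \emph{ray} is an orbit of $(t,x)\mapsto(t-h(t),x)$. We prove that an open control region meeting every ray gives null controllability, for all data of the natural state space if $\beta\ne0$, and for data with finitely many additional space derivatives if $\beta=0$. Controllability fails if a ray misses the closure of the region. For $\beta\neq0$ and continuous control weights vanishing at the initial and final times, the ray condition is necessary and sufficient.

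The loss of derivatives is real. Suppose that delay and memory are of order zero, and that some ball is left uncontrolled at the start and for more than two delay periods at the end. Then power-law kernels force a positive loss. If moreover every point is controlled for longer than one delay without interruption, a completely monotone kernel allows control without loss exactly when its relaxation rates form a M\"untz sequence.
\end{abstract}

\section{Introduction}

The heat equation can be driven to zero from any open set in any positive time \cite{FI,LR}. This property is lost in general when the equation depends on its own past.

For equations with memory, the failure of fixed control regions is well documented; see \cite{GI,IP} and, for space-dependent kernels, \cite{SV}. Building on \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} recovered controllability of the state and of a memory functional by letting the control sweep the domain. Their kernels are exponentials times polynomials, which reduce the memory to finitely many ODEs. Analytic kernels, and memory acting on the Laplacian, are posed as open problems in \cite{LZZ}. For analytic memory of order zero, Wang, Zhang and Zuazua \cite{WZZ1,WZZ2} showed that singularities travel in the time direction and characterized the observation sets. Their control results concern the final state alone.

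For equations with delay, null controllability from a fixed region is known when the delay coefficient decays fast at the final time \cite{ABDM}. Delays in the highest-order term have a classical well-posedness theory \cite{DKS}. Jha and George \cite{JG} combined delay and memory, and pointed out that the terminal history must then be part of the target. They treat a constant delay, a bounded delay operator and a finite sum of exponentials. Their theorem is conditional: unique continuation, a compactness property and a short-time estimate for the adjoint system are among its hypotheses. They name general kernels, time-dependent delays and unbounded delay operators as the next problems.

This paper treats these three together, under hypotheses on the coefficients and the control region only. Let $\Theta\subset\R^n$ be a bounded open set, $Q=(0,T)\times\Theta$ and $Y=L^2(\Theta)$. Let $A=-\Delta$ with Dirichlet conditions, and let $Y_s$, $s\in\R$, be the scale of spaces with norms $\|A^{s/2}\cdot\|$. For real $b\in L^\infty(Q)$, for example $b=\chi_{\varpi(t)}(x)$, consider
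\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
&y_t+Ay=B\,y(t-h(t))+\int_0^t\fM(t-r)y(r)\,dr+b\,u,\qquad 0<t<T,\\
&y(0)=y_0,\qquad y=\phi\ \text{ on }(-h(0),0),
\end{aligned}\right.
\end{equation}
where $B=\alpha+\beta A$ and $\fM(t)=M_0(t)+M_1(t)A$. Write $\sigma(t)=t-h(t)$, and let $\widetilde M_1,\dots,\widetilde M_m$ be the kernels of the memory functionals. The following is assumed throughout, except in Proposition~\ref{prop:smooth}.

\begin{assumption}\label{ass:coef}
The function $h$ is real analytic on $\R$, with $0<\inf h\le\sup h<\infty$, $h'<1$ and $h(T)<T$. The numbers $\alpha,\beta$ are real and $B$ is injective. The real kernels $M_0,M_1,\widetilde M_j$ are analytic on $(0,T]$, and $t^kM_i^{(k)}\in L^1(0,T)$ for $i=0,1$ and all $k\ge0$.
\end{assumption}

Kernels analytic on $[0,T]$ are admissible. So is every locally integrable completely monotone kernel $M(t)=\int_{[0,\infty)}e^{-\lambda t}d\mu(\lambda)$, because $|t^kM^{(k)}(t)|\le C_kM(t/2)$. An example is $t^{-\gamma}$ with $0<\gamma<1$.

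\begin{definition}[Null controllability with loss $s$]
Let $s\ge0$. System \eqref{eq:sys} is \emph{null controllable with loss $s$} if, whenever $y_0\in Y_{s+1}$ and $B\phi\in L^2(-h(0),0;Y_s)$, there is $u\in L^2(Q)$ such that
\begin{equation}\label{eq:target}
y=0\ \text{ on }[\sigma(T),T],\qquad \int_0^T\widetilde M_j(T-r)y(r)\,dr=0\quad(1\le j\le m).
\end{equation}
For $s=0$ we say \emph{without loss}.
\end{definition}

Since $B$ is injective, \eqref{eq:target} is the delay and memory-type target of \cite{JG}. As there, it need not keep the state at zero after $T$. The value $s=0$ gives the natural state space of maximal $L^2$ regularity. For $\beta=0$ it gives the $L^2$ histories used in \cite{JG}.

A \emph{ray} is a set $\{(\sigma^k(t),x):k\in\mathbb Z\}$ with $t\in\R$ and $x\in\overline\Theta$. For a constant delay it is $(t+h\mathbb Z)\times\{x\}$.

\medskip\noindent\textbf{Main contributions.}

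\smallskip\noindent\textit{(i)} Suppose that $|b|$ is bounded below on an open set meeting every ray. Then \eqref{eq:sys} is null controllable, without loss if $\beta\ne0$ and with a finite loss if $\beta=0$ (Theorem~\ref{thm:main}). No regularity of $\partial\Theta$ is needed.

\smallskip\noindent\textit{(ii)} If a ray misses $\supp b$, no finite loss suffices. If $\beta\ne0$ and $b$ is continuous and vanishes at $t=0,T$, null controllability without loss holds if and only if $b$ does not vanish identically on any ray (Theorem~\ref{thm:nec}). Analyticity of the kernels cannot be weakened to $C^\infty$ smoothness (Proposition~\ref{prop:smooth}).

\smallskip\noindent\textit{(iii)} Let $\beta=0$ and $M_1=0$. Suppose that some ball is left uncontrolled at the start and for more than two delay periods at the end. Then power-law kernels force a positive loss (Theorem~\ref{thm:power}). Suppose also that each point is controlled for longer than one delay without interruption, and that equation and target have the same completely monotone kernel. Then there is no loss if and only if $\sum_{\lambda\in\supp\mu}(1+\lambda)^{-1}<\infty$ (Theorem~\ref{thm:muntz}).

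\medskip
In this sense a bounded delay operator is harder to control than a delayed Laplacian. Moreover, some restriction like the exponential form of the kernel in \cite{JG} is necessary for $L^2$ histories. We do not treat the arbitrary bounded delay operators allowed there.

The proof uses no Carleman estimate. We solve the adjoint equation for its delayed term, much as one eliminates the components of a cascade system. Because of the memory, smallness does not pass from one point of a ray to the next. What passes is the property of being \emph{analytic in time up to a small error}. A geometric lemma shows that the resulting interval of analyticity meets the observed set, and analytic continuation concludes. Time analyticity is used for memory equations in \cite{WZZ2}; here the adjoint states are not analytic, since their history is arbitrary. The ray condition is a discrete counterpart of the condition of Bardos, Lebeau and Rauch \cite{BLR}, and continuous weights turn it into an equivalence as in \cite{BG}. We localize in space with the wave-equation functional calculus of \cite{CGT}.

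\medskip\noindent\textbf{Organization.} Section~\ref{sec:dual} contains the duality. Sections~\ref{sec:suff}, \ref{sec:nec} and \ref{sec:loss} prove (i), (ii) and (iii), and Section~\ref{sec:concl} lists what remains open.

\section{Duality and the Observability Framework}\label{sec:dual}

Function spaces are complex, and constants never depend on the solution under consideration. Sobolev spaces refer to time: $H^k=H^k(\R;Y)$, and $H^{-k}(J)$ is the dual of $H^k_0(J)$, with scalar or $Y$ values. For $V\subset\R^n$, both $1_V$ and $L^2(I\times V)$ refer to $V\cap\Theta$. We put $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

Fix $T'>T$ such that all kernels are analytic on $(0,T']$. Extend $M_0,M_1$ by zero to $t\le0$, and cut them off smoothly beyond a neighbourhood of $T'$. Set
\[
D=\partial_t+A-\fM*{}.
\]

\subsection{Preliminaries}

We use finite speed of propagation, valid in any open set \cite{CGT,Sik}:
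\begin{equation}\label{eq:fsp}
1_V\cos(r\sqrt A)\,1_W=0\qquad\text{if }|r|<\operatorname{dist}(V,W).
\end{equation}

\begin{lemma}[The equation without delay]\label{lem:K}
The operator $D$ has a causal inverse $K$ commuting with $A$. Let $\chi\in C_c^\infty(\R)$ and $k\in\mathbb Z$, and let $f$ be supported in a fixed compact set $E\subset\R$. Then:
\begin{itemize}
\item[(a)] $\|\chi AKf\|_{H^k}+\|\chi\,\partial_tKf\|_{H^k}\le C\|f\|_{H^k}$;
\item[(b)] $\|\chi AKf\|_{L^2}\le C\|f\|_{H^{k}}$ if $E\cap\supp\chi=\emptyset$;
\item[(c)] $\|\chi1_VBK1_Wf\|_{L^2}\le C\|f\|_{H^{k}}$ if $\operatorname{dist}(V,W)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\gamma_0\ge1$ so that the Laplace transforms satisfy $|\widehat M_i(\zeta)|\le1/10$ for $\operatorname{Re}\zeta\ge\gamma_0$. Then $\Lambda=(\zeta-\widehat M_0)/(1-\widehat M_1)$ satisfies $|\arg\Lambda|\le3\pi/4$ and $|\Lambda|\asymp|\zeta|$. The inverse of the symbol of $D$ is
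\[
K(\zeta)=(1-\widehat M_1)^{-1}(A+\Lambda)^{-1},\qquad\|AK(\zeta)\|+|\zeta|\,\|K(\zeta)\|\le C .
\]
The theorems of Paley--Wiener and Plancherel give causality and (a).

For $j\le l$, the function $(t^lM_i)^{(j)}$ is $t^{l-j}$ times an integrable function. For $j<l$ it is therefore absolutely continuous, with limit $0$ at the origin. Thus $t^lM_i\in W^{l,1}(\R)$, and $|\partial_\tau^l\widehat M_i(\gamma_0+i\tau)|\le C_l\langle\tau\rangle^{-l}$. Differentiating the inverse gives $\|\partial_\tau^lAK(\gamma_0+i\tau)\|\le C_l\langle\tau\rangle^{-l}$. Hence the convolution kernel of $AK$ is smooth in operator norm away from $t=0$, which proves (b).

Finally,
\[
BK(\zeta)=\frac{\beta+(\alpha-\beta\Lambda)(A+\Lambda)^{-1}}{1-\widehat M_1},\qquad
(A+\Lambda)^{-1}=\frac1{\sqrt\Lambda}\int_0^\infty e^{-r\sqrt\Lambda}\cos(r\sqrt A)\,dr .
\]
By \eqref{eq:fsp}, $\|1_VBK(\zeta)1_W\|\le Ce^{-c|\zeta|^{1/2}}$, which proves (c).
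\end{proof}

\begin{lemma}[Propagation of smallness]\label{lem:two}
Let $\mathbb D\subset\mathbb C$ be a disc, $J\Subset\mathbb D$ a real interval, $E\subset\mathbb D$ a compact set, and $k\ge0$. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $a:\mathbb D\to Y$ satisfies
\[
\sup_E\|a\|\le C\|a\|_{H^{-k}(J)}^\theta\,\sup_{\mathbb D}\|a\|^{1-\theta}.
\]
\end{lemma}

\begin{proof}
If $E$ is a compact subinterval of $J$, interpolate $H^1$ between $H^{-k}$ and $H^2$ after a cutoff, and use Cauchy's estimates. The two-constants theorem for the subharmonic function $\log\|a\|$ then gives the general case.
\end{proof}

\subsection{Observability--controllability duality}

We write the adjoint equation in reversed time. Put
\[
\varrho(t)=T-\sigma^{-1}(T-t),\qquad\ell=h(T),\qquad\cS p=\varrho'\,B\,(p\circ\varrho),\qquad\cL=D-\cS .
\]
Then $\varrho$ is an increasing analytic diffeomorphism of $\R$, with $\varrho(t)\le t-\inf h$ and $\varrho(\ell)=0$. The map $t\mapsto T-t$ sends orbits of $\sigma$ to orbits of $\varrho$.

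The operator $K\cS$ is locally bounded on each $H^k$, and moves the left end of supports to the right by at least $\inf h$. On bounded time intervals the series $\cL^{-1}=\sum_j(K\cS)^jK$ is therefore finite. So $\cL^{-1}$ is causal, commutes with $A$ and satisfies Lemma~\ref{lem:K}(a).

The history enters \eqref{eq:sys} only through the source $f=B\phi\circ\sigma$ on $(0,\sigma^{-1}(0))$, extended by zero. For data with loss $s$, this source ranges over all of $L^2(0,\sigma^{-1}(0);Y_s)$. After subtracting $e^{-tA}y_0$, the same series argument shows that \eqref{eq:sys} has a unique solution in $H^1(0,T;Y)\cap L^2(0,T;Y_2)$. It depends continuously on $(y_0,f,u)\in Y_1\times L^2(Q)^2$.

\begin{definition}[Adjoint states]
Let $\cP$ be the set of $p\in H^1(-\infty,T';Y)\cap L^2(-\infty,T';Y_2)$ that vanish for $t\le0$ and satisfy
\[
\cL p=Z:=\sum_{j=1}^m\widetilde M_j(t)z_j\quad\text{on }(\ell,T')
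\]
for some $z_j\in Y$. Let $\cP_0$ consist of the $p\in\cP$ with values in a finite sum of eigenspaces of $A$. Put $\Obs(p)=\|b(T-\cdot,\cdot)\,p\|_{L^2(Q)}$.
\end{definition}

The $z_j$ and the function $\cL p|_{(0,\ell)}\in L^2(0,\ell;Y)$ can be prescribed freely. Every function of $A$ maps $\cP_0$ into itself. The next statement follows the duality arguments of \cite{CZZ,JG}.

\begin{proposition}\label{prop:dual}
System \eqref{eq:sys} is null controllable with loss $s$ if and only if
\begin{equation}\label{eq:obs}
\|p(T)\|_{Y_{-s-1}}+\|p\|_{L^2(\varrho(T),T;Y_{-s})}\le C\Obs(p)
\end{equation}
for all $p\in\cP$, or equivalently for all $p\in\cP_0$. In that case one can choose $\|u\|\le C(\|y_0\|_{Y_{s+1}}+\|f\|_{L^2(Y_s)})$.
\end{proposition}

\begin{proof}
Integration by parts, Fubini's theorem and the substitution $r=\sigma(t)$ give
\begin{equation}\label{eq:dual}
\int_0^T\langle y(T-t),\cL p(t)\rangle\,dt=\langle y_0,p(T)\rangle+\int_0^T\langle(f+bu)(T-t),p(t)\rangle\,dt .
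\end{equation}
The left side vanishes for all $p\in\cP$ exactly when \eqref{eq:target} holds. Given \eqref{eq:obs}, the Hahn--Banach theorem provides $u$, with the stated bound, for which the right side vanishes for all $p$. Conversely, null controllability gives the bound on $u$ by the open mapping theorem, and \eqref{eq:dual} then gives \eqref{eq:obs}. Spectral projections pass from $\cP_0$ to $\cP$.
\end{proof}

\section{Null Controllability with Analytic Memory Using Moving Controls}\label{sec:suff}

\subsection{Geometric assumption and local multipliers}

\begin{assumption}[Ray condition]\label{ass:ray}
There are $c>0$ and an open set $\cO\subset(0,T)\times\R^n$ meeting every ray, such that $|b|\ge c$ a.e.\ in $\cO\cap Q$.
\end{assumption}

This is assumed in the whole section. Let $\widehat\cO$ be the time reversal of $\cO$, and let $x\in\overline\Theta$. Every orbit of $\varrho$ meets the compact interval $[0,\ell]$. Hence there is an open set $I\Subset(0,T)$ meeting every orbit, with $\overline I\times\{x\}\subset\widehat\cO$. By compactness we obtain finitely many such sets $I_i$, open balls $V_i$ covering $\overline\Theta$, and $d>0$, with
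\[
I_i\times\{x:\operatorname{dist}(x,V_i)<3d\}\subset\widehat\cO .
\]

Call $g:\R\to\R$ \emph{local} if it is even, continuous and bounded, and its Fourier transform is supported in $[-d,d]$. Fix a local Schwartz function $\varphi\ge0$ with $\varphi(0)=1$. For every local $g$,
\begin{equation}\label{eq:local}
\|g(\sqrt A)p\|_{L^2(I_i\times V_i)}\le C\|g\|_\infty\Obs(p).
\end{equation}
Indeed, apply Fourier inversion and \eqref{eq:fsp} to $g(\xi)\varphi(\varepsilon\xi)$ and let $\varepsilon\to0$. This shows that $1_{V_i}g(\sqrt A)1_W=0$ when $\operatorname{dist}(V_i,W)\ge3d$.

For $s\ge0$ put $g_s=\varphi*\langle\cdot\rangle^{-s}$. Then $g_s\asymp\langle\xi\rangle^{-s}$, and $\xi^{2j}g_s$ is local for all integers $j$ with $0\le2j\le s$.

\begin{lemma}[Overlap]\label{lem:geo}
There are $N\ge1$ and numbers $\ell_i\in(\ell,T)$ such that
\[
[0,\ell_i]\subset\bigcup_{k=0}^N\varrho^k(I_i)\qquad\text{and}\qquad I_i\cap(0,\ell_i)\ne\emptyset .
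\]
\end{lemma}

\begin{proof}
Let $G=\bigcup_{k\ge0}\varrho^k(I_i)$, an open set. If $t\le\ell$, then $\varrho^j(t)\le0$ for $j\ge1$, so the orbit of $t$ meets $I_i$ at some $\varrho^{-k}(t)$ with $k\ge0$. Thus $(-\infty,\ell]\subset G$, and $t_*=\min(\R\setminus G)$ lies in $(\ell,T)$. The point $\varrho(t_*)$ belongs to $G$ but not to $\varrho(G)$, so it belongs to $I_i$. Take $\ell_i$ strictly between $\max(\ell,\varrho(t_*))$ and $t_*$. Compactness gives $N$.
\end{proof}

With $\ell_*=\min_i\ell_i$, define the Hilbert seminorm
\[
\|p\|_*=\|p\|_{H^{-N}(0,\ell_*)}.
\]
Its square is the sum of its squares over the eigenmodes of $A$. Pointwise inequalities between spectral multipliers therefore carry over to it.

\subsection{Weak estimates for the adjoint system}

Let $\kappa$ be smooth, with $\kappa=1$ for $t\le\ell/4$ and $\kappa=0$ for $t\ge\ell/2$. For $p\in\cP_0$ put $p^\sharp=(1-\kappa)p$ and $F=Z+\fM*(\kappa p)$. Then
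\begin{equation}\label{eq:sharp}
Dp^\sharp=\cS p+F\quad\text{on }(\ell,T').
\end{equation}
The seminorm $\|\cdot\|_*$ does not see mass concentrating at $t=0$, whereas the memory does. The next proof shows that such mass contributes only a term in a finite-dimensional space of functions of $t$.

\begin{lemma}\label{lem:apriori}
There is a complex neighbourhood $\mathcal U$ of $[\ell,T']$ to which $F$ extends holomorphically for all $p\in\cP_0$. For every $\chi\in C_c^\infty(-\infty,T')$,
\[
\sup_{\mathcal U}\|A^{-1}F\|+\|\chi p^\sharp\|_{H^{-N-1}}\le C_\chi\|p\|_* .
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ be a thin connected neighbourhood, and put
\[
F_1(z)=\int_0^{\ell/2}\kappa(r)\Big[\fM(z-r)-\sum_{j<N}\frac{(-r)^j}{j!}\fM^{(j)}(z)\Big]p(r)\,dr .
\]
As functions of $r$, the scalar coefficients of $p$ and $Ap$ are bounded in $H_0^N(0,\ell_*)$. Hence $\sup_{\mathcal U}\|A^{-1}F_1\|\le C\|p\|_*$. The difference $F_2=F-F_1$ lies in $\mathcal F\otimes Y$, where $\mathcal F$ is spanned by the $\widetilde M_j$ and by the derivatives of $M_0,M_1$ of order less than $N$.

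Fix an interval $J\Subset(\ell,\ell_*)$. Since $\varrho(J)\Subset(0,\ell_*)$ and $D$ is causal, \eqref{eq:sharp} gives $\|A^{-1}F\|_{H^{-N-1}(J)}\le C\|p\|_*$. The same bound then holds for $F_2$. By analyticity, $\|\cdot\|_{H^{-N-1}(J)}$ is a norm on the finite-dimensional space $\mathcal F$. Expanding in an orthonormal basis of $\mathcal F$ gives $\sup_{\mathcal U}\|A^{-1}F_2\|\le C\|p\|_*$.

Now let $\ell<t'<t''<\ell_*$, and let $\chi_1$ be smooth, equal to $1$ for $t\le t'$ and to $0$ for $t\ge t''$. The function $q=(1-\chi_1)p$ satisfies $\cL q=0$ for $t<t'$, and
\[
\cL q=F-D(\chi_1p^\sharp)+\cS(\chi_1p)\quad\text{on }(\ell,T').
\]
So $A^{-1}\cL q$ is bounded by $C\|p\|_*$ in $H^{-N-1}$ on compact subsets of $(-\infty,T')$. Causality and Lemma~\ref{lem:K}(a) for $\cL^{-1}$ give the same bound for $q$. Finally, $p^\sharp=q+\chi_1p^\sharp$.
\end{proof}

\subsection{Propagation of analyticity along rays}

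\begin{proposition}[Interpolation inequality]\label{prop:key}
There are $C,\nu>0$ such that, for all $p\in\cP_0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:key}
\|B^Np\|_*\le C\eta^{-\nu}\sum_i\sum_{j=0}^N\|A^jp\|_{L^2(I_i\times V_i)}+\eta\,\|A^Np\|_* .
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$, and put $R=1_{V_i}$ and $E_k(p)=\sum_{j\le k}\|A^jp\|_{L^2(I_i\times V_i)}$. Say that $t\in[0,T)$ \emph{has order $k$} if there are a disc $\mathbb D$ centred at $t$ and a constant $C$ with the following property. For every $p\in\cP_0$ we can write, on $J=\mathbb D\cap(0,T)$,
\[
RB^kp=a+e,\qquad\sup_{\mathbb D}\|a\|\le C\|A^kp\|_*,\qquad\|e\|_{H^{-k}(J)}\le CE_k(p),
\]
with $a$ holomorphic in $\mathbb D$. Points of $I_i$ have order $0$, with $a=0$. Applying the definition to $Bp$ shows that order $k$ implies order $k+1$.

\medskip\noindent\textbf{Step 1.} \emph{If $t\in[\ell,T)$ has order $k$, then $\varrho(t)$ has order $k+1$.}

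Put $v_j=RB^kA^jp^\sharp$ for $j=0,1$, and $X=\|A^{k+1}p\|_*$. By \eqref{eq:sharp},
\begin{equation}\label{eq:back}
\varrho'\,(RB^{k+1}p)\circ\varrho=\partial_tv_0+v_1-M_0*v_0-M_1*v_1-RB^kF\quad\text{on }(\ell,T').
\end{equation}
We claim that, on a two-sided neighbourhood of $t$, each term on the right is a holomorphic function bounded by $CX$ plus an error bounded by $CE_{k+1}(p)$ in $H^{-k-1}$.

For the last term, apply Lemma~\ref{lem:apriori} to $AB^kp$. Since $p^\sharp=p$ near $t$, the hypothesis applied to $p$ and $Ap$ gives decompositions $v_j=a_j+e_j$ there. With Cauchy's estimates, this handles the first two terms.

For the convolutions we drop the index $j$. Take $\delta>0$ small, and $\chi\in C_c^\infty(t-3\delta,t+3\delta)$ equal to $1$ on $[t-2\delta,t+2\delta]$. Write
\[
v=\chi e+(1-\chi)v+\chi a .
\]
As $M\in L^1$, the function $M*(\chi e)$ is bounded by $CE_{k+1}(p)$ in $H^{-k}$. For $z$ near $t$, the value $M*((1-\chi)v)(z)$ is the integral of $v$ against $M(z-r)(1-\chi(r))1_{r<t}$. This test function is smooth in $r\ge0$ and holomorphic in $z$. By Lemma~\ref{lem:apriori}, the integral is holomorphic and bounded by $CX$. Lastly,
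\[
M*(\chi a)(z)=\int_0^\delta M(r)a(z-r)\,dr+\int_{t-2\delta}^{z-\delta}M(z-r)a(r)\,dr+\int_{t-3\delta}^{t-2\delta}M(z-r)(\chi a)(r)\,dr .
\]
Take the middle integral along a segment. In the last two integrals the argument of $M$ stays close to $[\delta,3\delta]$. So all three are holomorphic near $t$ and bounded by $CX$. This proves the claim.

Now divide \eqref{eq:back} by $\varrho'$ and compose with the holomorphic map $\varrho^{-1}$. If $t=\ell$, the identity \eqref{eq:back} is available only to the right of $t$. This suffices, because the definition at $\varrho(\ell)=0$ involves only positive times.

\medskip\noindent\textbf{Step 2.} By Lemma~\ref{lem:geo}, each $t\in[0,\ell_i]$ equals $\varrho^k(t')$ with $t'\in I_i$ and $k\le N$. Since $t\geq 0$, we have $\varrho^j(t')\ge\ell$ for $j<k$. By Step 1, $t$ has order $N$.

Halve the corresponding discs. Finitely many of the resulting intervals $J$ cover $(0,\ell_i]$, and one of them meets $I_i$ by Lemma~\ref{lem:geo}. Let $v=RB^Np$. For any open subinterval $J'\subset J$, Lemma~\ref{lem:two} and Young's inequality give, for some $\nu$ and all $\eta\in(0,1]$,
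\[
\|v\|_{H^{-N}(J)}\le C\eta^{-\nu}\big(\|v\|_{H^{-N}(J')}+E_N(p)\big)+\eta\|A^Np\|_* .
\]
Start with $J'\subset I_i$ and pass along overlapping intervals. At each stage use the preceding inequality with $\eta^{\nu+1}/C$ in place of $\eta$. After enlarging $\nu$, we get
\[
\|v\|_{H^{-N}(J)}\le C\eta^{-\nu}E_N(p)+\eta\|A^Np\|_*
\]
for all the intervals. A partition of unity in time, a sum over $i$ and a rescaling of $\eta$ give \eqref{eq:key}.
\end{proof}

\subsection{Preliminary observability estimate}

\begin{proposition}\label{prop:weak}
Let $s_1=0$ if $\beta\ne0$, and $s_1=2N(\nu+1)+1$ if $\beta=0$. Then $\|A^{-s_1/2}p\|_*\le C\Obs(p)$ for all $p\in\cP_0$.
\end{proposition}

\begin{proof}
Suppose $\beta\ne0$. As $B$ is injective, $|\alpha+\beta\lambda|\asymp\lambda$ on the spectrum of $A$. For $q=g_{2N}(\sqrt A)p$ we thus have $\|B^Nq\|_*\asymp\|A^Nq\|_*\asymp\|p\|_*$. Apply \eqref{eq:key} to $q$, use \eqref{eq:local}, and take $\eta$ small.

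Suppose $\beta=0$, so that $\alpha\ne0$. Now $\eta$ has to depend on the frequency. For $k\ge0$ put $\varphi_k(\xi)=\varphi(2^{-k}\xi)$, and apply \eqref{eq:key} to $\varphi_k(\sqrt A)p$ with $\eta=\varepsilon4^{-kN}$. The functions $\xi^{2j}\varphi_k$, $j\le N$, are local and bounded by $C4^{kN}$. Hence
\[
2^{-ks_1}\|\varphi_k(\sqrt A)p\|_*\le C\varepsilon^{-\nu}2^{-k}\Obs(p)+C\varepsilon\,2^{-ks_1}\|(4^{-k}A)^N\varphi_k(\sqrt A)p\|_* .
\]
Since $\varphi$ is a Schwartz function with $\varphi(0)=1$,
\[
\sum_k4^{-ks_1}\varphi_k(\xi)^2\ge c\langle\xi\rangle^{-2s_1},\qquad
\sum_k4^{-ks_1}(2^{-k}\xi)^{4N}\varphi_k(\xi)^2\le C\langle\xi\rangle^{-2s_1}.
\]
Square, sum over $k$, and take $\varepsilon$ small to absorb the last term.
\end{proof}

It remains to recover the $N$ derivatives lost in time. They are regained by following the rays in the direction in which the adjoint system evolves.

\begin{lemma}[Propagation of $L^2$ bounds]\label{lem:L2}
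Let $s\ge s_1$ and $(t,x)\in(0,T]\times\overline\Theta$. Suppose that $(\varrho^k(t),x)\in I_i\times V_i$ for some $i$ and some $k\ge0$. Then $(t,x)$ has a neighbourhood $U$ such that $\|g_s(\sqrt A)p\|_{L^2(U)}\le C\Obs(p)$ for all $p\in\cP_0$.
\end{lemma}

\begin{proof}
Assume $\Obs(p)\le1$ and put $q=g_s(\sqrt A)p$, so that $\|q\|_*\le C$. Let $F$ be associated with $q$. The case $k=0$ is \eqref{eq:local}. By induction, it suffices to pass from $(\varrho(t),x)$ to $(t,x)$ when $\ell<t\le T$.

Let $\chi_0\in C_c^\infty(-\infty,T')$ equal $1$ near $[0,T]$, and put $w=A^{-1}D(\chi_0q^\sharp)$. By Lemma~\ref{lem:apriori}, $\|w\|_{H^{-N-2}}\le C$. Take small balls $V\Subset V'$ centred at $x$. Take cutoffs $\chi,\tilde\chi$ supported close to $t$, with $\chi=1$ near $t$ and $\tilde\chi=1$ near $\supp\chi$. Put $v=\tilde\chi\varrho'\,(q\circ\varrho)$. Then $\|1_{V'}v\|_{L^2}\le C$ by induction, and $\|v\|_{H^{-N-1}}\le C$ by Lemma~\ref{lem:apriori} and the bound on $\|q\|_*$.

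By \eqref{eq:sharp}, $\tilde\chi Aw=Bv+\tilde\chi F$. Since $\chi_0q^\sharp=AKw$,
\[
1_V\chi q=1_V\chi\Big[BK1_{V'}v+AK(\tilde\chi A^{-1}F)+AK\big((1-\tilde\chi)w\big)+BK1_{\Theta\setminus V'}v\Big].
\]
The four terms are bounded in $L^2$ by parts (a), (a), (b) and (c) of Lemma~\ref{lem:K}, respectively.
\end{proof}

\subsection{Null controllability}

\begin{theorem}[Null controllability under the ray condition]\label{thm:main}
Let Assumptions~\ref{ass:coef} and~\ref{ass:ray} hold. If $\beta\ne0$, system \eqref{eq:sys} is null controllable without loss. If $\beta=0$, it is null controllable with some finite loss.
\end{theorem}

\begin{proof}
Let $p\in\cP_0$ with $\Obs(p)\le1$, and let $q=g_{s_1}(\sqrt A)p$. If $t\in[\varrho(T),T]$, then $\varrho^{-j}(t)\ge T$ for $j\ge1$. So the orbit of $t$ meets each $I_i$ at some $\varrho^k(t)$ with $k\ge0$. By Lemma~\ref{lem:L2} and compactness, $q$ is bounded in $L^2$ on a neighbourhood of $[\varrho(T),T]$, with values in $Y$.

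On $J=(T-\delta,T)$, with $\delta$ small, we have
\[
q_t=-Aq+\cS q+F+\fM*q^\sharp .
\]
The first three terms are bounded in $L^2(J;Y_{-2})$. For the fourth, split $q^\sharp$ smoothly into a part supported in $t\ge T-3\delta$ and a part supported in $t\le T-2\delta$. The first part is bounded in $L^2$ up to time $T$. The second is bounded in $H^{-N-1}$, and meets only the smooth part of the kernels. Thus $q$ is bounded in $L^2(J;Y)\cap H^1(J;Y_{-2})$, so $q(T)$ is bounded in $Y_{-1}$. This is \eqref{eq:obs} with $s=s_1$, and Proposition~\ref{prop:dual} applies.
\end{proof}

\section{Necessity of the Geometric and Analytic Assumptions}\label{sec:nec}

Here $\supp b\subset\overline Q$ denotes the essential support.

\begin{theorem}[Geometric characterization]\label{thm:nec}
Let Assumption~\ref{ass:coef} hold.
\begin{itemize}
\item[(a)] If some ray misses $\supp b$, then \eqref{eq:sys} is not null controllable with any loss.
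\item[(b)] Let $\beta\ne0$, and let $b\in C(\overline Q)$ vanish for $t=0$ and $t=T$. Then \eqref{eq:sys} is null controllable without loss if and only if every ray contains a point of $\overline Q$ where $b\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
In (b), extend $b$ continuously to $[0,T]\times\R^n$. Every ray meets the compact set $[\sigma(0),0]\times\overline\Theta$. So if every ray meets $\{b\neq0\}$, then every ray meets $\{|b|>c\}$ for a single $c>0$, and Theorem~\ref{thm:main} applies.

We prove (a) and the other half of (b) together. Put $\varepsilon=0$ in case (a), and let $\varepsilon>0$ be arbitrary in case (b). Move the offending ray slightly, so that it lies over a point of $\Theta$ and avoids the times $0$ and $T$. This yields a ball $V\Subset\Theta$, an interval $J\Subset(\varrho(T),T)$ and an integer $0\le k\le T/\inf h$ such that $\varrho^k(J)\Subset(0,\ell)$ and
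\[
|b(T-t,x)|\le\varepsilon\quad\text{on }\varrho^j(J)\times V,\qquad0\le j\le k .
\]
Let $v_0=\chi(t)\psi(x)e^{i\omega(t+x_1)}$, where $\chi\in C_c^\infty(J)$ and $\psi\in C_c^\infty(V)$ have unit $L^2$ norm, and $\omega\to\infty$. Define successively
\[
v_{j+1}=(\chi_jDv_j/\varrho')\circ\varrho^{-1},\qquad p_j=B^{k-j}v_j .
\]
Here $\chi_j\in C_c^\infty(\varrho^j(J);[0,1])$ is independent of $\omega$ and equals $1$ near the time support of $v_j$. Then $p_j\in C_c^\infty(\varrho^j(J)\times V)$ and $\cS p_{j+1}=\chi_jDp_j$. By induction,
\begin{equation}\label{eq:osc}
\|A^lv_j\|_{H^r}\le C\omega^{2l+2j+r}\qquad(l\ge0,\ r\in\mathbb Z).
\end{equation}
Since $\cS p_0=0$ for $t<T$, the sum telescopes:
\[
\cL\sum_{j=0}^kp_j=\chi_kDp_k-\sum_{j=0}^k(1-\chi_j)\,\fM*p_j\quad\text{on }(-\infty,T).
\]
The last sum involves only the smooth part of the kernels. It is $O(\omega^{-\infty})$ in $L^2$, by \eqref{eq:osc} with $r$ very negative. The source $\chi_kDp_k$ is supported in $(0,\ell)$. Therefore $p=\cL^{-1}(\chi_kDp_k)$ belongs to $\cP$, and $p=\sum_jp_j+O(\omega^{-\infty})$ in $L^2(Q)$. Only $p_0$ is nonzero on $(\varrho(T),T)$.

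In case (a), $\Obs(p)=O(\omega^{-\infty})$, whereas
\[
\|p_0\|_{L^2(Y_{-s})}\ge c\|v_0\|_{L^2(Y_{-s})}\ge c/\|v_0\|_{L^2(Y_s)}\ge c'\omega^{-s}.
\]
So \eqref{eq:obs} fails for every $s$.

In case (b), $\|A^kv_0\|=(1+o(1))\omega^{2k}$. The leading part of $p_j$ is obtained by replacing $B$ with $\beta A$ and $D$ with $A(1-M_1*{})$. Thus
\[
\|p_0\|_{L^2}=(|\beta|^k+o(1))\omega^{2k},\qquad\|p_j\|_{L^2}\le(C_0+o(1))\omega^{2k},
\]
where $C_0$ depends only on $\beta$, $\|M_1\|_{L^1}$, $h$ and $T$. Inequality \eqref{eq:obs} with $s=0$ would give $|\beta|^k\le C(k+1)C_0\varepsilon$. This is false for small $\varepsilon$.
\end{proof}

\begin{proposition}[Smooth kernels]\label{prop:smooth}
Let $h$ and $B$ be as in Assumption~\ref{ass:coef}, let $M_1=0$, and let $b$ vanish for $t$ near $0$ and near $T$. Let $e$ be an eigenfunction of $A$. There is $M_0\in C^\infty[0,T]$ for which no control steers $(y_0,\phi)=(e,0)$ to $y=0$ on $[\sigma(T),T]$.
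\end{proposition}

\begin{proof}
Let $Ae=\lambda e$. Choose a real $a\in C^\infty[0,T]$ with $a(0)=a(T)=1$ and $a(T-t)b(t,x)\equiv0$. Choose $g\in C^\infty[0,T]$ with $g(0)=0$ and
\[
g=a'+\lambda a-(\alpha+\beta\lambda)\varrho'\,(a\circ\varrho)\quad\text{on }[\ell,T].
\]
The Volterra equation $M_0+a'*M_0=g'$ has a smooth solution, and then $M_0*a=g$. So $p=ae$ satisfies $\cL p=0$ on $(\ell,T)$. If $y=0$ on $[\sigma(T),T]$, identity \eqref{eq:dual} remains valid for this $p$, because $y(T)=0$. It gives $0=\|e\|^2$.
\end{proof}

\section{Loss of Derivatives for Bounded Delay Operators}\label{sec:loss}

In this section $\beta=0$, $M_1=0$ and $M=M_0$. The equation is
\begin{equation}\label{eq:bdd}
y_t-\Delta y=\alpha\,y(t-h(t))+\int_0^tM(t-r)y(r)\,dr+b\,u,\qquad\alpha\ne0 .
\end{equation}

\begin{assumption}[An idle ball]\label{ass:idle}
There are a ball $V\subset\Theta$ and times $0<t_0<t_1<\sigma(\sigma(T))$ such that $b(t,x)=0$ for $x\in V$ and $t\notin[t_0,t_1]$.
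\end{assumption}

Decreasing $t_0$, we may suppose $t_0<\sigma^{-1}(0)$.

\subsection{Cancellation of the memory}

The target contains only finitely many memory functionals. The next lemma shows that at high frequency the control must nevertheless cancel the memory on a whole interval.

\begin{lemma}\label{lem:cancel}
Let Assumption~\ref{ass:idle} hold, and let \eqref{eq:bdd} be null controllable with loss $s$. Put $g=1_{(0,t_0/2)}$ and $J=(\sigma(T),T)$. For all large $\omega$ there is $g_\omega\in L^2$, supported in $[t_0,t_1]$, such that
\[
\|g_\omega\|_{L^2}\le C\omega^s,\qquad\|M*(g+g_\omega)\|_{H^{-1}(J)}\le C\omega^{s-2}.
\]
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(V)$ of norm $1$. Put $\psi_\omega=e^{i\omega x_1}\psi$ and $e_\omega=\omega^{-2}A\psi_\omega$, so that $\|e_\omega\|\to1$. Take $y_0=0$ and $f=g\,e_\omega/\|e_\omega\|^2$. Proposition~\ref{prop:dual} gives a null control with $\|u\|_{L^2}+\|Ay\|_{L^2}\le C\omega^s$. Set
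\[
g_\omega=\langle bu,e_\omega\rangle,\qquad X_0=\langle y,e_\omega\rangle=\omega^{-2}\langle Ay,\psi_\omega\rangle,\qquad X_1=\langle y,Ae_\omega\rangle,
\]
all extended by zero to $t<0$. Then $g_\omega$ has the stated support and bound. Testing the equation with $e_\omega$ gives, on $(-\infty,T)$,
\begin{equation}\label{eq:X}
X_1=g+g_\omega-X_0'+X_2,\qquad X_2=\alpha X_0\circ\sigma+M*X_0 ,
\end{equation}
where $X_0$ and $X_2$ are $O(\omega^{s-2})$ in $L^2$.

On $J$ we have $y=0$ and $f=0$, and $b=0$ on $J\times V$. Testing with $Ae_\omega\in C_c^\infty(V)$ therefore gives $M*X_1=-\alpha X_1\circ\sigma$ on $J$. Since $g+g_\omega=0$ on $\sigma(J)$, \eqref{eq:X} shows that this function is $O(\omega^{s-2})$ in $H^{-1}(J)$. Convolving \eqref{eq:X} with $M$ finishes the proof.
\end{proof}

\subsection{Power-law kernels}

\begin{theorem}[Positive loss]\label{thm:power}
Let Assumption~\ref{ass:idle} hold. Let $M$ be a nonzero multiple of $(t+c)^{-\gamma}$, where either $c,\gamma>0$, or $c=0$ and $0<\gamma<1$. There is $s_0>0$ such that \eqref{eq:bdd} is not null controllable with any loss $s<s_0$. If Assumption~\ref{ass:ray} also holds, the infimum of the admissible losses is positive and finite.
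\end{theorem}

\begin{proof}
Assume null controllability with loss $s$, and let $w=g+g_\omega$ be given by Lemma~\ref{lem:cancel}. The function
\[
\Phi(z)=\int_0^{t_1}(1-zr)^{-\gamma}w(r)\,dr=\sum_{j\ge0}\frac{\gamma(\gamma+1)\cdots(\gamma+j-1)}{j!}\,z^j\int_0^{t_1}r^jw(r)\,dr
\]
is holomorphic for $|z|<1/t_1$, and is $O(\omega^s)$ on compact subsets. On $J$, the function $M*w$ is a constant multiple of $(t+c)^{-\gamma}\Phi(1/(t+c))$. Lemma~\ref{lem:two} gives $|\Phi|\le C\omega^{s-2\theta}$ for $|z|\le1/(2t_1)$. The numerical coefficients in the series are bounded below by a multiple of $1/(j+1)$. By Cauchy's estimates,
\[
\Big|\int r^jw(r)\,dr\Big|\le C\,C_1^j\,\omega^{s-2\theta},
\]
where $\theta$ and $C_1$ do not depend on $s$.

The polynomial $P_k(r)=\big((t_1-r)/(t_1-t_0/2)\big)^k$ is at least $1$ on $(0,t_0/2)$. On $[t_0,t_1]$ it is at most $\vartheta^k$, where $\vartheta=(t_1-t_0)/(t_1-t_0/2)<1$. Hence, for some $C_2>1$ independent of $s$,
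\[
\frac{t_0}2\le\int P_kg\le\Big|\int P_kg_\omega\Big|+\Big|\int P_kw\Big|\le C\omega^s\big(\vartheta^k+C_2^k\omega^{-2\theta}\big).
\]
Choose $\omega^{2\theta}=(C_2/\vartheta)^k$ and let $k\to\infty$. It follows that
\[
s\ge s_0:=\frac{2\theta\log(1/\vartheta)}{\log(C_2/\vartheta)} .
\]
The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Completely monotone kernels}

\begin{assumption}[Long visits]\label{ass:dwell}
Assumption~\ref{ass:ray} holds with a set $\cO$ that contains, for each $x\in\overline\Theta$, a segment $[\sigma(t_x),t_x]\times\{x\}$.
\end{assumption}

We need two inequalities of Borwein and Erd\'elyi \cite{BE}. Let $1\le n_1<n_2<\cdots$ be real numbers with $\sum1/n_j<\infty$, and let $P\in\operatorname{span}\{1,x^{n_1},x^{n_2},\dots\}$. For each $\delta\in(0,1)$ there is $C$, depending only on $\delta$ and $(n_j)$, such that
\[
\sup_{[0,a]}|P|\le C\sup_E|P|\quad\text{if }E\subset[a,1],\ |E|\ge\delta,
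\qquad\qquad\sup_{[0,1-\delta]}|P'|\le C\sup_{[0,1]}|P| .
\]
Let $\Sigma\subset[0,\infty)$ satisfy $\sum_{\lambda\in\Sigma}(1+\lambda)^{-1}<\infty$, and let $J\subset(0,T)$ be an interval with $\sup J<t''<T$. Then
\begin{equation}\label{eq:extrap}
\|G\|_{L^2(t'',T)}\le C\|G\|_{H^{-1}(J)}\qquad\text{for }G\in\operatorname{span}\{e^{-\lambda t}:\lambda\in\Sigma\}.
\end{equation}
To see this, let $P$ be the primitive of $e^{-t}G$ with mean zero on $J$, so that $\|P\|_{L^2(J)}\le C\|G\|_{H^{-1}(J)}$. Put $x=e^{-t}$. The first inequality, used on the half of $J$ where $|P|$ is smallest, bounds $P$ for $t\ge\sup J$. The second, after rescaling $x$, bounds $P'$ for $t\ge t''$. By taking coordinates, \eqref{eq:extrap} extends to uniformly convergent series with coefficients in a Hilbert space.

\begin{theorem}[M\"untz criterion]\label{thm:muntz}
Let $\pm M(t)=\int_{[0,\infty)}e^{-\lambda t}d\mu(\lambda)$ be completely monotone and locally integrable, and take $m=1$, $\widetilde M_1=M$. Under Assumptions~\ref{ass:idle} and~\ref{ass:dwell}, equation \eqref{eq:bdd} is null controllable without loss if and only if $\supp\mu$ is countable and
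\begin{equation}\label{eq:muntz}
\sum_{\lambda\in\supp\mu}\frac1{1+\lambda}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Necessity.} Apply Lemma~\ref{lem:cancel} with $s=0$ and pass to a weak limit. We obtain a nonzero $w\in L^2(0,t_1)$ with $M*w=0$ on $J$. The function
\[
W(\lambda)=\int_0^{t_1}e^{-\lambda(t_1-r)}w(r)\,dr
\]
is entire, nonzero, and bounded for $\operatorname{Re}\lambda\ge-1$. We have $\int e^{-\lambda(t-t_1)}W(\lambda)\,d\mu(\lambda)=0$ for $t\in J$, hence for all $t>t_1$. By uniqueness of the Laplace transform, $W$ vanishes on $\supp\mu$. The Blaschke condition in the half-plane $\operatorname{Re}\lambda>-1$ gives \eqref{eq:muntz}.

\medskip\noindent\textbf{Step 2: Sufficiency.} By Assumption~\ref{ass:dwell}, each $I_i$ of Section~\ref{sec:suff} can be chosen as an interval $(t_-,t_+)$ with $t_-<\varrho(t_+)$. Fix an integer $L\ge s_1/2$. Let $p\in\cP_0$ with $\Obs(p)\le1$, and put
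\[
q_j=A^jg_{2L}(\sqrt A)p,\qquad0\le j\le L .
\]
By \eqref{eq:local}, all the $q_j$ are bounded in $L^2(I_i\times V_i)$. We show by induction that $q_j$ is bounded in $L^2((t_-,T)\times V')$ for every ball $V'\Subset V_i$. For $j=0$ this follows from Lemma~\ref{lem:L2}, since each $t\in[t_+,T]$ has an iterate $\varrho^k(t)$ in $[\varrho(t_+),t_+)\subset I_i$.

Assume the bound for $q=q_j$, where $j<L$, and let $Z$ be the forcing term of $q$. On $(\varrho^{-1}(t_-),T)$,
\[
q_t+Aq=G+\alpha\varrho'\,(q\circ\varrho)+\int_{t_-}^tM(t-r)q(r)\,dr,\qquad G=Z+\int_0^{t_-}M(t-r)q(r)\,dr .
\]
The two terms following $G$ are bounded in $L^2$ over $V'$, by the induction hypothesis. Choose $\varrho^{-1}(t_-)<t'<t''<t_+$. On $(\varrho^{-1}(t_-),t')\times V'$ both $q$ and $Aq=q_{j+1}$ are bounded in $L^2$. So $1_{V'}G$ is bounded in $H^{-1}(\varrho^{-1}(t_-),t')$. On $[\varrho^{-1}(t_-),T]$, the function $G$ is a uniformly convergent series in the $e^{-\lambda t}$, $\lambda\in\supp\mu$. By \eqref{eq:extrap}, it is bounded in $L^2((t'',T)\times V')$.

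Thus $q$ and $q_t+Aq$ are bounded in $L^2((t'',T)\times V')$. Let $\chi\in C_c^\infty((t'',T]\times V')$. Caccioppoli's inequality bounds $\nabla q$ in $L^2(\supp\chi)$. Hence $(\partial_t+A)(\chi q)$ is bounded in $L^2(Q)$. Maximal regularity bounds $A(\chi q)$ in $L^2(Q)$ and $(\chi q)(T)$ in $Y_1$. As $V'\Subset V_i$ and $\chi$ are arbitrary, the induction is complete.

Slightly smaller balls still cover $\overline\Theta$, and $t_-<\varrho(T)$. So $q_L$ is bounded in $L^2(\varrho(T),T;Y)$. A partition of unity shows that $q_{L-1}(T)$ is bounded in $Y_1$. These two bounds are \eqref{eq:obs} with $s=0$.
\end{proof}

\subsection{Moving intervals}

Let $\Theta=(0,1)$ and let $h$ be constant. Consider an interval of width $w$ crossing the domain once at speed $v$:
\[
b=\chi_{\varpi(t)},\qquad\varpi(t)=\big(v(t-1)-w,\ v(t-1)\big),\qquad T>1+\frac{1+w}v+2h .
\]
Each point is covered for a time $w/v$, and Assumption~\ref{ass:idle} holds. If $v>w/h$, some ray misses $\supp b$, and \eqref{eq:sys} is not null controllable with any loss. If $v<w/h$, Assumption~\ref{ass:dwell} holds. In this second case take $M_0=t^{-1/2}$ and $M_1=0$. With the delay term $\Delta y(t-h)$ there is no loss. With the delay term $y(t-h)$ the infimum of the admissible losses is positive and finite.

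The experiments in \cite{JG} use $\varpi(t)=(\pi t/2,\pi(t+1)/2)$ in $\Theta=(0,\pi)$, with $T=1$ and $h=0.1$. There the ray through $(t,x)$ misses $\supp b$ whenever $2x/\pi<t<h$. By Theorem~\ref{thm:nec}(a), that region does not control all initial histories.

\section{Conclusion}\label{sec:concl}

For the systems of Assumption~\ref{ass:coef}, delay and memory-type null controllability is governed by the orbits of the delay map. Under the ray condition, a delay in the Laplacian costs no regularity. A delay of order zero costs finitely many derivatives, and for power-law kernels this cost cannot in general be removed. The exact critical loss for these kernels remains open. So does the case of space-dependent kernels or delay coefficients, since our proof uses that all operators commute with $A$.

\end{document}
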